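# Observability of Rigid Motion Gaussian Processes and Application to Visual Pursuit with One Feature Point

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study visual pursuit of a rigid target whose velocity field on $SE(3)$ is learned by a Gaussian Process. The guarantee of Omainska et al. requires four feature points in every image and rotation errors that never exceed $\pi/2$. Under the same prior, we show that one noisy image coordinate of one intermittently detected feature point suffices to track all six degrees of freedom, from any initial orientation. After a prescribed time, the pursuit error is at most a multiple of the learning error plus the image noise. The multiple is independent of the training data and polynomial in the inverse failure probability. With exact images and $N$ suitably placed training points, the error is of order $N^{-1/2}$ up to logarithms, and no controller that sees a single point can improve this exponent.**

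## I. Introduction

A camera that follows an animal or a vehicle often sees very little of it. Feature points (FPs) are occluded, and a distant target may offer only one. It is therefore natural to ask how much visual information a learned motion model can replace.

The Visual Motion Observer [2] has been combined with Gaussian Process (GP) models in [1], [3], [4]. Our starting point is the theorem of Omainska, Yamauchi, Lederer, Hirche and Fujita [1, Thm. 2], which treats velocity fields on all of $SE(3)$. It bounds the eventual pursuit error by a multiple of the GP error bound, provided that:

- at least four FPs are measured exactly at all times;
- the estimation and control rotation errors stay within $\pi/2$ at all times;
- the gains exceed a Lipschitz constant of the unknown field.

The first condition is structural, since the pose error is recovered from each image by inverting the image Jacobian. Other GP tracking guarantees [5], [6] also rely on state or pose feedback.

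With less information, bearing-only GP tracking bounds the position error in terms of the variety of bearings, which the pursuer improves by manoeuvring [7]. Recent methods avoid such manoeuvres by measuring more, such as a bounding box [8] or a signal strength [9]. We know of no earlier guarantee for pursuit of the full pose from one FP.

Takens [10] and Aeyels [11] showed that one scalar output generically determines the state of an autonomous system, and [12] gives a quantitative version for random outputs. These results do not cover pursuit, where the output depends on the camera motion. Generic observability for all inputs requires more outputs than inputs [13]. It fails here, because a camera that stays on the line through two candidate FPs never separates them. We prove that a camera which itself moves with the target's velocity field escapes this failure, by a margin that we bound from below.

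This letter contributes the following:

(i) A high-probability observability margin for one image coordinate of a moving camera (Theorem 1).

(ii) A controller and a pursuit bound that need none of the three conditions above (Theorem 2). With the sensing of [1], a bound of the form given there is recovered (Corollary 2).

(iii) A lower bound for all controllers that matches the resulting rate up to logarithms (Theorem 3).

The controller is a moving horizon scheme in the spirit of [14] and differs from that of [1]. The proof of (i) is a quantitative form of probabilistic transversality [15]. The use of Kergin interpolation for colliding points of a Gaussian field is taken from Gass and Stecconi [16] and Ancona and Letendre [17].

*Notation:* A pose $g=(p,R)$ is identified with its homogeneous matrix and with a point of $\mathbb R^{12}$. The operators $\wedge,\vee,\mathrm{Ad}$ are those of [1]. For $\mathfrak p\in\mathbb R^3$ we write $g\mathfrak p=R\mathfrak p+p$, which is linear in $g\in\mathbb R^{12}$. Constants $c,a\ge1$ may change between occurrences. They depend only on the hyperparameters, the FPs, and the quantities $\sigma_n,\mathbb G,\lambda,d_0,g_{\rm d},g_{\rm wc}(0),T,\vartheta$ introduced below.

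## II. Problem Setting

We use the left-invariant distance
$$d(g,g')=\|g-g'\|=\big(\|p-p'\|^2+\|R-R'\|_F^2\big)^{1/2}.$$
A *path* is a Lipschitz curve $x$ in $SE(3)$, with body velocity $V_x=(x^{-1}\dot x)^\vee$. The target pose obeys
$$\dot g_{\rm wo}=X_f(g_{\rm wo}),\qquad X_f(g):=g\hat f(g),\tag{1}$$
where $f:SE(3)\to\mathbb R^6$ is unknown. As in [1], the guarantees concern motions in a compact set $\mathbb G\subset SE(3)$.

The camera starts at a given deterministic pose, knows its pose $g_{\rm wc}$, and commands its body velocity. With $g_{\rm co}=g_{\rm wc}^{-1}g_{\rm wo}$ and a desired relative pose $g_{\rm d}$, the pursuit error is
$$E(t)=d(g_{\rm d},g_{\rm co}(t))=d(g_{\rm wc}(t)g_{\rm d},g_{\rm wo}(t)).$$

The target carries $n_f\ge1$ known FPs. An FP $\mathfrak p$ has camera coordinates $P=g_{\rm co}\mathfrak p$ and image coordinates $\lambda(P_1,P_3)/P_2$. It can be detected only if its depth $P_2$ is at least $d_0>0$. A detection reports which FP was seen and its first image coordinate, and possibly the second. Each reported coordinate has an arbitrary error of size at most a known $\nu\ge0$.

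We seek a controller that makes $E$ as small as the learning error and $\nu$, up to a constant factor.

## III. Observability of Rigid Motion Gaussian Processes

### A. Regression and Learning Error

**Assumption 1** ([1])**.** The components of $f$ are independent centred GPs with kernels
$$\mathrm k_i(g,g')=\sigma_{f_i}^2\exp\Big(-\frac{\rho_p\|p-p'\|^2+\frac{\rho_R}{4}\|R-R'\|_F^2}{2l_i^2}\Big),\tag{2}$$
where $\rho_p,\rho_R>0$ and $\rho_p+\rho_R=1$. The data are values of $f$ at $N$ fixed inputs, with independent $\mathcal N(0,\sigma_n^2I_6)$ noise and $\sigma_n>0$.

Formula (2) defines a stationary field on $\mathbb R^{12}$ with smooth samples and positive spectral density. We regard $f$ as defined there. Its $C^r$ norms on compact sets have Gaussian tails by the Borell–TIS inequality [18].

Let $\mu$ and $\Sigma=\mathrm{diag}(\sigma_i^2)$ be the posterior mean and variance. For $\delta\in(0,1/2)$, an *error bound* is a continuous function $\eta:SE(3)\to(0,\infty)$, known to the controller, with
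$$\Pr\{\|f(g)-\mu(g)\|\le\eta(g)\ \ \forall g\in\mathbb G\}\ge1-\delta.\tag{3}$$
Any error bound may be used below. We record a standard one, following [19], [20].

**Lemma 1.** *Let $\mathbb G$ have a $\tau$-net of $M$ points, and let $f$ be $L$-Lipschitz on $\mathbb G$ with probability at least $1-\delta/4$. Put $\beta^2=2\log(12M/\delta)$ and $\ell^2=\sum_i\sigma_{f_i}^2/l_i^2$. Then*
$$\eta=\beta\|\Sigma^{1/2}\|_F+(L+\beta\ell)\tau$$
*is an error bound. If $N\ge2$ and each input maximizes the current $\operatorname{tr}\Sigma$ over $\mathbb G$, the parameters can be chosen so that*
$$\max_{\mathbb G}\eta\le c\sqrt{(\log N)^{13}\log(N/\delta)/N}.\tag{4}$$

*Proof:* The field $Z=f-\mu$ is centred Gaussian and independent of $\mu$. Hence $Z+\mu$ and $Z-\mu$ both have the law of $f$, and their average $Z$ is $L$-Lipschitz with probability at least $1-\delta/2$. Increments of $Z$ have no larger variance than those of $f$, so $\|\Sigma^{1/2}\|_F$ is $\ell$-Lipschitz. A union bound gives $|Z_i|\le\beta\sigma_i$ on the net with probability at least $1-\delta/2$. This proves (3).

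For a squared exponential kernel on a compact subset of $\mathbb R^{12}$, the successive posterior variances at any $N$ inputs sum to $O((\log N)^{13})$ [20, Lem. 5.3, proof of Lem. 5.4, Thm. 5]. For the greedy inputs, the final maximum of $\operatorname{tr}\Sigma$ is at most the average of its successive maxima. Now take $\tau=1/N$, $M\le c\tau^{-6}$ and $L\le c\sqrt{\log(2/\delta)}$. ■

We use $M\le c\tau^{-6}$ in place of [1, Lem. 4], which counts only two of the three rotational dimensions.

### B. Image Discrepancy

In the rest of this section we may enlarge $\mathbb G$ to the product of a closed ball and $SO(3)$. We describe the camera by $z=g_{\rm wc}g_{\rm d}$ and put $z_0=g_{\rm wc}(0)g_{\rm d}$. Let $\mathbb B\subset\mathbb R^{12}$ be a closed ball containing $z_0$ and the unit neighbourhood of $\mathbb G$.

Fix an FP $\mathfrak p$. For a target pose $x$ and a displacement $b\in\mathbb R^3$, set
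$$P(x,z)=R_{\rm d}R_z^\intercal(x\mathfrak p-p_z)+p_{\rm d},\qquad Q=R_{\rm d}R_z^\intercal b,\qquad \Psi(x,b,z)=P_1Q_2-P_2Q_1 .$$
Two candidate poses $x,x'$ are compared by the polynomial
$$F(x,x',z)=\Psi(x,(x'-x)\mathfrak p,z)=P_1(x,z)P_2(x',z)-P_2(x,z)P_1(x',z).\tag{5}$$
It equals the difference of their first image coordinates, multiplied by the two depths and by $1/\lambda$.

**Lemma 2.** *Suppose both depths are positive, and take all derivatives along $SE(3)$.*

*(a) $\partial_xF$ and $\partial_{x'}F$ are nonzero. This remains true if $z=x$ or $z=x'$ is substituted before differentiating.*

*(b) The covector $\alpha:v\mapsto\Psi(x,v\mathfrak p,z)$ on $T_xSE(3)$ is nonzero.*

*(c) If $b\ne0$, then $\partial_z\Psi(x,b,z)\neq0$.*

*Proof:* Translating one candidate moves its vector $P$ arbitrarily and fixes the other. If $z=x$ is substituted, then $P(x,x)$ is constant, and translating either candidate moves $P(x',x)$ arbitrarily. The case $z=x'$ is symmetric. With (5), this gives (a) and (b).

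Varying $z$ applies an arbitrary infinitesimal rigid motion to the point $P$ and the vector $Q$. If $(Q_1,Q_2)\neq0$, a translation changes $\Psi$. Otherwise $Q_3\ne0$, and rotation about the line through $P$ parallel to the second axis changes $\Psi$ at rate $-P_2Q_3\ne0$. ■

Let $x,x'$ move according to (1). The camera is in one of two modes:

- *resting*: $z\equiv z_0$;
- *following*: $\dot z=X_f(z)$, starting in $\mathbb G$.

In either mode, let $F_j(x,x',z)$ be the $j$th time derivative of $F$. For $j\ge1$ it depends on the derivatives of $f$ of order less than $j$ at the three poses. It vanishes when $x=x'$, since the two candidates then coincide at all times.

### C. Indistinguishable Motions

We first treat polynomial fields. Let $\mathcal P$ and $\mathcal P'$ be the spaces of polynomial maps $\mathbb R^{12}\to\mathbb R^6$ of degree at most $62$ and $41$, and let $n$ and $n'$ be their dimensions.

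To include nearby candidates, write $x'=x+sv$ with $s\ge0$ and $\|v\|=1$. Let $\mathbb W$ be the set of $w=(x,s,v,z)$ such that $x,x'\in\mathbb G$, the pose $z$ is allowed by the mode, both depths are at least $d_0$, and $v\in T_xSE(3)$ if $s=0$. This set is compact and semialgebraic. Its dimension is at most $18$, and at most $17$ where $s=0$. We write $w'=(x,s,v)$, and $\mathbb W'$ for the set of these projections.

For $q\in\mathcal P$, compute $F_j$ with $q$ in place of $f$ and define
$$\Phi_j(w,q)=s^{-1}F_j(x,x+sv,z),\qquad \Phi=(\Phi_0,\dots,\Phi_{20}).$$
The numerator vanishes at $s=0$, so $\Phi$ is a polynomial in $(w,q)$. At $s=0$, $\Phi_j$ is the $j$th time derivative of $\Psi(x,v\mathfrak p,z)$, where $\dot v=DX_q(x)v$.

Call $(w',q)$ *degenerate* if $X_q(x)=X_q(x')=0$ and one of the following holds:

- $s>0$ and $v\mathfrak p=0$;
- $s=0$ and $(A^jv)\mathfrak p=0$ for $0\le j\le5$, where $A=DX_q(x)$ acts on $T_xSE(3)$.

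This condition does not involve $z$, so it must be counted separately.

We also need Kergin interpolation [16, Sec. 2.1], [17, Sec. 3]. Given nodes $u_0,\dots,u_D$, define $f[u_0,\dots,u_j]=\int D^jf(\sum_i t_iu_i)\,dt$, integrated over the standard $j$-simplex of volume $1/j!$. Then
$$Kf(u)=\sum_{j=0}^Df[u_0,\dots,u_j](u-u_0,\dots,u-u_{j-1})\tag{6}$$
is the unique polynomial of degree at most $D$ that shares these $D+1$ divided differences with $f$. At a node listed $r$ times, it matches the derivatives of $f$ of order less than $r$.

Let $K_wf\in\mathcal P$ use the nodes $x,x',z$ in this order, each listed $21$ times. Let $K'_{w'}f\in\mathcal P'$ use only the first $42$ nodes. Uniqueness gives $K'_{w'}K_w=K'_{w'}$.

**Lemma 3.** *The set $B_1\subset\mathbb W\times\mathcal P$ of nondegenerate zeros of $\Phi$ has dimension less than $n$. The set $B'\subset\mathbb W'\times\mathcal P'$ of degenerate pairs has dimension less than $n'$.*

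*Proof:* All sets below are semialgebraic. The dimension of such a set is at most that of a projection plus the largest fibre dimension [21].

Write $X=X_q$. Call the distinct poses among $x,x'$ and, in the following mode, $z$ *active*, and let $m$ be their number. Fix charts of $SE(3)$ at the active poses. Every smooth vector field on $SE(3)$ has the form (1). By interpolation, the linear map from $q$ to the derivatives of $X$ of order at most $20$ at the active poses is therefore onto. We may thus compute codimensions with these derivatives as free coordinates. The same holds for $\mathcal P'$ at $x,x'$.

We divide $B_1$ into five parts. For $s>0$, we regard $F$ as a function of the active poses.

*1) $s>0$, and some active $u$ has $X(u)\ne0$ and $\partial_uF\ne0$.* For $j\ge2$,
$$s\Phi_j=\partial_uF\cdot D^{j-1}X(u)[X(u),\dots,X(u)]+\cdots,\tag{7}$$
where the omitted terms contain no derivative of $X$ at $u$ of order $j-1$ or higher. The displayed term is a nonzero linear function of $D^{j-1}X(u)$. By this triangular structure, $\Phi_2,\dots,\Phi_{20}$ have independent differentials in $q$. This part has dimension at most $18+n-19$.

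*2) $s>0$, and there is no such $u$.* Lemma 2(a) gives $X(x)=X(x')=0$. Nondegeneracy gives $v\mathfrak p\ne0$, so by Lemma 2(c), $X$ also vanishes at $z$ if $z$ is a third active pose. These are $6m$ independent conditions on $q$. The active poses determine $w$ and lie on the hypersurface $F=0$ in $SE(3)^m$. The dimension is at most $(6m-1)+n-6m$.

*3) $s=0$ and $X(x)\neq0$.* Here
$$\Phi_j=\alpha\cdot D^jX(x)[X(x),\dots,X(x),v]+\cdots,$$
where the omitted terms contain only derivatives of order less than $j$. By Lemma 2(b), the displayed term is a nonzero linear function of $D^jX(x)$. As in part 1, the dimension is at most $17+n-19$.

*4) $s=0$, $X(x)=0$, and $z$ is active with $X(z)\ne0$.* By nondegeneracy there is a least $i\le5$ with $(A^iv)\mathfrak p\neq0$. We treat each $i$ separately. We have $(e^{At}v)\mathfrak p=t^i\tilde b(t)$, where
$$\tilde b(t)=\sum_{r\ge i}t^{r-i}(A^rv)\mathfrak p/r!,\qquad\tilde b(0)\neq0.$$
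Since $\Psi$ is linear in $b$, the equation $\Phi=0$ forces the derivatives of $\Psi(x,\tilde b(t),z(t))$ of orders $2,\dots,15$ to vanish at $t=0$. They have the form (7) with $u=z$ and covector $\partial_z\Psi(x,\tilde b(0),z)$, which is nonzero by Lemma 2(c). Together with $X(x)=0$, this gives $14+6$ independent conditions. The dimension is at most $17+n-20$.

*5) $s=0$, and $X$ vanishes at all active poses.* Then $\Phi_j=\alpha A^jv$. Hence $v$ lies in an $A$-invariant subspace of $\ker\alpha$, of some dimension $r\in\{1,\dots,5\}$. Choosing the subspace, then the unit vector $v$, then $A$, leaves
$$r(5-r)+(r-1)+\big(36-r(6-r)\big)=35$$
parameters for $(v,A)$. The dimension is at most $6m+35+(n-6m-36)=n-1$.

It remains to treat $B'$. For $s>0$, the pairs with $x\mathfrak p=x'\mathfrak p$ form a set of dimension $9$, and $q$ satisfies $12$ independent conditions. For $s=0$, apply the count of part 5 with $m=1$ and with the nonzero covector $v\mapsto(v\mathfrak p)_1$ in place of $\alpha$. ■

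### D. Observability Margin

The next lemma turns a dimension count into a probability.

**Lemma 4.** *Let $W$ be compact and semialgebraic, and let $S\subset W\times\mathbb R^r$ be semialgebraic of dimension less than $r$. Let $Y:W\to\mathbb R^r$ be a random continuous map whose values have uniformly bounded densities. There is a constant $C$ such that, for all $\Lambda\ge1$ and $\epsilon>0$, the following event has probability at most $C\Lambda^{2r}\epsilon$: the map $Y$ is bounded by $\Lambda$, is $\Lambda$-Lipschitz, and has its graph at distance less than $\epsilon$ from $S$.*

*Proof:* We may assume $\epsilon\le1$. The part of a fixed $k$-dimensional semialgebraic set in a ball of radius $\varrho$ has an $\epsilon$-net of $O(1+(\varrho/\epsilon)^k)$ points [22, Ch. 5]. Thus $S\cap\{\|y\|\le2\Lambda\}$ has an $\epsilon$-net of $O((\Lambda/\epsilon)^{r-1})$ points. On the event, some net point $(w_0,y_0)$ satisfies $\|Y(w_0)-y_0\|\le4\Lambda\epsilon$. For each net point this has probability $O((\Lambda\epsilon)^r)$. ■

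**Theorem 1.** *Let Assumption 1 hold. There are $\Lambda=c\sqrt{\log(2/\delta)}$ and $\chi=\delta^a/c$ such that, with probability at least $1-\delta$, we have $\|f\|_{C^{63}(\mathbb B)}\le\Lambda$ and*
$$\max_{0\le j\le20}|F_j(x,x',z)|\ge\chi\,d(x,x').\tag{8}$$
*This holds simultaneously for every FP, both modes, all $x,x'\in\mathbb G$ and all allowed $z$ for which both depths are at least $d_0$.*

*Proof:* Choose $\Lambda$ so that the norm bound fails with probability at most $\delta/2$. Fix an FP and a mode with $\mathbb W\ne\emptyset$. Under the norm bound, (6) shows that $w\mapsto K_wf$ and $w'\mapsto K'_{w'}f$ are bounded by $c\Lambda$ and are $c\Lambda$-Lipschitz.

Since $K_w$ is the identity on $\mathcal P$, a nonzero linear functional of $K_wf$ is a nonzero compactly supported distribution applied to $f$. Its variance is the integral of the squared modulus of its Fourier transform against the spectral density, summed over components, and is therefore positive. The covariance of $K_wf$ is continuous in $w$, so by compactness the densities are uniformly bounded. The same holds for $K'_{w'}f$.

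Let $B=\{\Phi=0\}\subset\mathbb W\times\mathcal P$. It is nonempty, as one sees by taking $q=0$, $s=0$ and $v\in\ker\alpha$. Suppose $(w,K_wf)$ is at distance less than $\epsilon$ from some $(w_0,q_0)\in B$. Either $(w_0,q_0)\in B_1$, or it is degenerate. In the second case $(w_0',K'_{w_0'}q_0)\in B'$, since degeneracy involves only derivatives of order at most one at the two candidates. Because $K'_{w'}K_w=K'_{w'}$, this point is within $c\Lambda\epsilon$ of $(w',K'_{w'}f)$.

Apply Lemmas 3 and 4 to both cases. The probability that the norm bound holds and the graph of $K_wf$ comes closer than $\epsilon$ to $B$ is at most $c\Lambda^{2n+1}\epsilon$. Choose $\epsilon$ to make this equal to $\delta/(4n_f)$.

The Łojasiewicz inequality on closed semialgebraic sets, with the polynomial growth of continuous semialgebraic functions [21, Thm. 2.6.6, Prop. 2.6.2], gives exponents $a_1,a_2$ such that
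$$\operatorname{dist}((w,q),B)^{a_1}\le c(1+\|q\|)^{a_2}\|\Phi(w,q)\|\quad\text{on }\mathbb W\times\mathcal P.$$
Outside the excluded events, all $w\in\mathbb W$ therefore satisfy
$$\|\Phi(w,K_wf)\|\ge\epsilon^{a_1}/(c\Lambda^{a_2})\ge\delta^a/c.$$
For $s=d(x,x')>0$, interpolation shows that $s\Phi_j(w,K_wf)$ is $F_j(x,x',z)$ computed with $f$. A union bound over the FPs and the two modes finishes the proof. ■

### E. Approximate Motions

The controller knows $f$ only approximately and cannot differentiate noisy images. We therefore need a robust form of (8). The *defect* of a path $x$ is $\operatorname{ess\,sup}\|V_x-f(x)\|$. Fix any $T>0$ and $\vartheta\in(0,1]$.

**Lemma 5.** *Suppose the event of Theorem 1 holds. Let $x,x':[0,3T]\to\mathbb G$ be paths of defect at most $\epsilon$. On $[0,T]$, let $z$ be either constant at $z_0$ or a path in $\mathbb G$ of defect at most $\epsilon$. Suppose that, at each time in a subset of $[0,T]$ of measure at least $\vartheta T$, some FP has both depths at least $d_0$ and first image coordinates differing by at most $2\nu$. Then*
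$$\max_{[0,3T]}d(x,x')\le c\delta^{-a}(\epsilon+\nu).$$

*Proof:* For each FP, the times at which it meets the hypothesis form a closed set. One of these sets has measure at least $\vartheta T/n_f$. Divide $[0,T]$ into equal intervals of length $\tau\le1/(c\Lambda)$, to be fixed below. One interval meets that set in measure at least $\vartheta\tau/n_f$. Choosing greedily from the left, we find times $s_0<\dots<s_{20}$ in the intersection with gaps at least $\vartheta\tau/(21n_f)$. By (5), $|F|\le c\nu$ at these times.

Start exact motions, in the relevant mode, from $x(s_0),x'(s_0),z(s_0)$, and put $s=d(x(s_0),x'(s_0))$. On the rest of the interval these motions remain in $\mathbb B$. By Gronwall's inequality they stay within $c\epsilon$ of the given paths, and the two exact candidates stay within $cs$ of each other.

Let $\varphi(t)$ be the value of $F$ along the exact motions. The function $F_{21}$ vanishes for equal candidates and has gradient at most $c\Lambda^{21}$ on $\mathbb B^3$. Hence
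$$|\varphi(s_i)|\le c(\epsilon+\nu),\qquad|\varphi^{(21)}|\le c\Lambda^{21}s.$$
Consider the Taylor polynomial of $\varphi$ of degree $20$ at $s_0$, in the variable $(t-s_0)/\tau$. It is bounded by $c(\epsilon+\nu+\Lambda^{21}s\tau^{21})$ at $21$ uniformly separated points of $[0,1]$. By Lagrange interpolation its coefficients obey a bound of the same form. With (8), we obtain a constant $c_1$ such that
$$\chi s\tau^{20}\le c_1\big(\epsilon+\nu+\Lambda^{21}s\tau^{21}\big).$$

Take the largest admissible $\tau$ with $\tau\le\chi/(2c_1\Lambda^{21})$. Then $\tau\ge\delta^a/c$, and
$$s\le2c_1(\epsilon+\nu)/(\chi\tau^{20}).$$
Finally, Gronwall's inequality, applied forwards and backwards from $s_0$, gives $d(x,x')\le ce^{c\Lambda T}(s+\epsilon)$ on $[0,3T]$. Since $\Lambda=c\sqrt{\log(2/\delta)}$, the exponential is at most $c/\delta$. ■

## IV. Application to Visual Target Tracking

### A. Moving Horizon Estimation

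Put $t_k=2kT$ for $k\ge0$. Images are collected in the windows $I_k=[t_k,t_k+T]$.

**Assumption 2.** In each window, the times at which at least one FP is detected have measure at least $\vartheta T$.

The detected FP may change arbitrarily with time. Corollary 1 gives a condition under which only the first window needs this assumption.

Call a path $x:[t_k,t_k+3T]\to\mathbb G$ *consistent* if, for each detection in $I_k$, it gives that FP a depth of at least $d_0$ and reproduces the reported coordinates within $\nu$. Its cost is
$$J(x)=\operatorname*{ess\,sup}_t\big(\|V_x-\mu(x)\|+\eta(x)\big).\tag{9}$$
At time $t_k+T$, the controller selects a consistent path $x_k$ whose cost $J_k$ is at most twice the infimum. Such a path exists if the target stays in $\mathbb G$, because the true motion is consistent and $\min_{\mathbb G}\eta>0$. We set $J_{-1}=J_{-2}=0$.

### B. Data-driven Visual Pursuit

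Define a continuous estimate $\bar g_{\rm wo}$ by
$$\bar g_{\rm wo}(t)=\begin{cases}z_0,&t\in I_0,\\ x_k(t)\gamma_k(t),&t\in[t_k+T,t_{k+1}],\\ x_k(t),&t\in I_{k+1}.\end{cases}\tag{10}$$
Here $\gamma_k$ starts at $(x_k^{-1}\bar g_{\rm wo})(t_k+T)$ and reaches the identity at $t_{k+1}$, by shrinking its translation and its rotation angle in $[0,\pi]$ linearly. The camera input is
$$V^{\rm b}_{\rm wc}=\mathrm{Ad}_{(g_{\rm d})}V_{\bar g_{\rm wo}},\tag{11}$$
which keeps $g_{\rm wc}g_{\rm d}=\bar g_{\rm wo}$.

In the error vector $e=(e_c,e_e)$ of [1], we then have $e_c=0$ and $\|e_e\|^2=\|p\|^2+\sin^2\theta$, where $p$ and $\theta$ are the translation and angle of $\bar g_{\rm wo}^{-1}g_{\rm wo}$. Since $E^2=\|p\|^2+8\sin^2(\theta/2)$, it follows that $\|e\|\le E$. We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold and let $\eta$ be an error bound. With probability at least $1-2\delta$, the following is true simultaneously for all initial target poses, image errors and detection patterns. If the target stays in $\mathbb G$ and Assumption 2 holds, then the controller (9)–(11) achieves*
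$$\|e(t)\|\le E(t)\le c\delta^{-a}\big(\nu+J_k+J_{k-1}+J_{k-2}\big)\tag{12}$$
*for all $k\ge0$ and all $t\in[t_k+T,t_k+3T]$ with $t\ge2T$. Moreover,*
$$J_k\le4\max_{t\in[t_k,t_k+3T]}\eta(g_{\rm wo}(t)).\tag{13}$$
*The constants do not depend on $\delta$, $\nu$, $\eta$ or the training data.*

*Proof:* We work on the intersection of the events in (3) and Theorem 1. The true motion is consistent and has cost at most $2\max\eta(g_{\rm wo})$, which gives (13).

By (3) and (9), the defect of $x_k$ is at most $J_k$. The true motion has defect zero. During $I_k$ the camera variable $z$ equals $z_0$ if $k=0$, and equals $x_{k-1}$ otherwise. At each detection, $x_k$ and $g_{\rm wo}$ both reproduce the measurement within $\nu$. Lemma 5 therefore gives
$$\epsilon_k:=\max_{[t_k,t_k+3T]}d(x_k,g_{\rm wo})\le c\delta^{-a}(\nu+J_k+J_{k-1}).\tag{14}$$

On $I_{k+1}$ we have $E\le\epsilon_k$. On $[t_k+T,t_{k+1}]$ with $k\ge1$, left invariance gives $d(\bar g_{\rm wo},x_k)=d(\gamma_k,I)$. This quantity is nonincreasing and starts at no more than $\epsilon_k+\epsilon_{k-1}$. With $\epsilon_{-1}=0$, both cases give
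$$E(t)\le2\epsilon_k+\epsilon_{k-1},\tag{15}$$
and (12) follows from (14). ■

As in [1], the bound depends on the uncertainty along the current motion, and the costs in (12) are known online. We next derive a uniform bound and show that the target is not lost.

**Corollary 1.** *Under the conditions of Theorem 2, for all $t\ge2T$,*
$$E(t)\le b_*:=c\delta^{-a}\big(\nu+12\max_{\mathbb G}\eta\big).$$
*With the inputs and error bound of Lemma 1,*
$$b_*\le c\delta^{-a}\Big(\nu+\frac{(\log N)^7}{\sqrt N}\Big).\tag{16}$$
*If some FP is detected whenever $E\le b_*$, then Assumption 2 is needed only for $I_0$, during which the camera is at rest.*

*Proof:* The bounds follow from (12), (13) and (4). For the last claim, (14) uses Assumption 2 only on $I_k$ and yields $E\le b_*$ throughout $I_{k+1}$. Assumption 2 then holds on $I_{k+1}$, and induction applies. ■

When the images determine the pose, as they are taken to do in [1], the constant becomes explicit.

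**Corollary 2.** *Suppose the event in (3) holds, the target stays in $\mathbb G$, and every consistent path equals $g_{\rm wo}$ on its window. Let $L_X$ be a Lipschitz constant of $X_f$ on $\mathbb G$. Then, for $t\ge2T$,*
$$E(t)\le34\,Te^{2L_XT}\max_{t'\ge0,\ |t'-t|\le5T}\eta(g_{\rm wo}(t')).$$
*In particular, for every $\kappa>0$, a sufficiently small $T$ gives $\|e(t)\|\le\eta(\bar g_{\rm wo}(t))/\kappa$ for all $t\ge2T$. This is the form of the bound in [1, Thm. 2].*

*Proof:* We have $x_k=g_{\rm wo}$ on $I_k$ and $\|\dot x_k-X_f(x_k)\|\le\sqrt2J_k$. Gronwall's inequality gives $\epsilon_k\le2\sqrt2\,Te^{2L_XT}J_k$. Combine this with (13) and (15), using $24\sqrt2<34$. The resulting bound tends to zero uniformly in $t$ as $T\to0$, while $\eta$ has a positive minimum on a compact neighbourhood of $\mathbb G$. ■

*Remark 1.* A bound free of unknown constants is also available with one FP. Let $b_k$ be the supremum of $\max_td(x,x_k)$ over consistent paths $x$ with $\|V_x-\mu(x)\|\le\eta(x)$ almost everywhere, and put $b_{-1}=0$. The number $b_k$ is determined by information available at time $t_k+T$. The true motion is one of these paths, so (15) gives $E\le2b_k+b_{k-1}$. Each such path has defect at most $2\max_{\mathbb G}\eta$, so Lemma 5 gives $b_k\le c\delta^{-a}(\nu+\max_{\mathbb G}\eta)$.

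*Remark 2.* Assumption 1 does more here than supply (3). A field that is symmetric under rotations of the target about an axis through its only FP would hide that rotation. Theorem 1 shows that such fields have probability zero, and it bounds the probability of coming close to one.

## V. Performance Limit

In Corollary 2, a faster controller makes the error arbitrarily small. With one FP this is impossible, even for a controller that keeps learning from the images.

Suppose that all six outputs share the hyperparameters $\sigma_f,l$, and that all FPs lie on a line through the origin of the target frame. The second condition is automatic when $n_f=1$. Let $r_\theta\in SE(3)$ be the rotation by $\theta$ about this line. Let $g_{\rm wo}(0)$ have a fixed position and a uniformly distributed orientation, independent of $f$ and the data.

**Theorem 3.** *In this setting, let Assumption 1 hold with any $N$ inputs. Let $g_{\rm wc}(t)$ be any measurable function of the training data, the exact world positions of the FPs at all times, and independent randomness. Then, for all $t\ge0$ and $\epsilon>0$,*
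$$\Pr\{E(t)\le\epsilon\}\le\sqrt{5H\epsilon},\qquad H=\max\Big\{1,\ \frac{\sigma_f}{\sigma_n}\Big(1+\frac1l\Big)\sqrt N\Big\}.$$
*The same bound holds for $\Pr\{\limsup_{t\to\infty}E(t)<\epsilon\}$.*

*Proof:* Stationarity, the Gaussian tail bound and the Borel–Cantelli lemma show that $f$ almost surely grows at most linearly in $\|p\|$. The target motion thus exists for all time.

Define $f_\theta(g)=\mathrm{Ad}_{(r_\theta^{-1})}f(gr_\theta^{-1})$. The path $g_{\rm wo}r_\theta$ solves (1) for $f_\theta$ and has the same FP positions as $g_{\rm wo}$. The kernel is invariant under $g\mapsto gr_\theta$, and $\mathrm{Ad}_{(r_\theta^{-1})}$ is orthogonal. Hence $(f_\theta,g_{\rm wo}(0)r_\theta)$ has the same law as $(f,g_{\rm wo}(0))$.

At each fixed $g$, (2) and the bound $\|\mathrm{Ad}_{(r_\theta^{-1})}-I_6\|_F\le2|\theta|$ give
$$\big(\mathbb E\|f_\theta(g)-f(g)\|^2\big)^{1/2}\le\sigma_f\big(2+\sqrt3/l\big)|\theta|.$$
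Two Gaussian laws with covariance $\sigma_n^2I$ have total variation distance at most the distance of their means divided by $2\sigma_n$. Conditionally on $(f,g_{\rm wo}(0))$, consider the laws of the training data generated by $f$ and by $f_\theta$. Their total variation distance has expectation at most $H|\theta|$.

Let $\psi(\theta)=\Pr\{d(g_{\rm wc}(t)g_{\rm d},g_{\rm wo}(t)r_\theta)\le\epsilon\}$. If the controller received data generated by $f_\theta$, this probability would equal $\psi(0)$, by the invariance above. Therefore $\psi(\theta)\ge\psi(0)-H|\theta|$, and
$$\int_{-\pi}^{\pi}\psi(\theta)\,d\theta\ge\psi(0)^2/H.$$

On the other hand, $d(gr_\theta,gr_{\theta'})=2\sqrt2\,|\sin((\theta-\theta')/2)|$. For each outcome, any two angles that meet the condition defining $\psi$ are thus within circular distance $\pi\epsilon/\sqrt2$. By Fubini's theorem the integral is at most $\sqrt2\pi\epsilon\le5\epsilon$. This proves the first claim. The second follows from Fatou's lemma along integer times. ■

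The obstruction persists for targets that stay in $\mathbb G$. Let $\mathbb G$ be the product of $SO(3)$ and a ball centred at the initial position. The fields that point strictly inwards on its boundary form a nonempty open subset of $C(\mathbb G,\mathbb R^6)$, and the squared exponential prior has full support in this space. The target therefore stays in $\mathbb G$ with some probability $p_0>0$ independent of $N$. By Theorem 3, with probability at least $p_0/2$ it stays in $\mathbb G$ and
$$\limsup_{t\to\infty}E(t)\ge p_0^2/(20H).$$
The exponent $1/2$ in (16) is thus optimal.

## VI. Conclusion

Under the rigid motion GP prior of [1], one image coordinate of one feature point suffices for pursuit on $SE(3)$. The guarantee allows bounded image noise and intermittent detection, holds after a prescribed time, and requires neither small rotation errors nor a gain condition. Its dependence on the number of training points is optimal up to logarithms.

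The result concerns the information needed for pursuit. The controller solves a nonconvex path optimization in each cycle, and we make no claim about real-time performance. The constants $c$ and $a$ come from a Łojasiewicz inequality, have not been evaluated, and may be large. Finding the best exponent $a$ and closing the logarithmic gap remain open.
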